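# Skew invexity kernels and convexity of vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Relations between Minty vector variational-like inequalities and vector optimization are commonly proved for objectives that are invex with respect to a skew kernel. We ask how far from convex such objectives can be. For locally Lipschitz objectives on $R^n$ with a common skew kernel, we show that one nonempty, bounded and convex sublevel set forces all of them to be convex. Neither continuity of the kernel nor Condition C is assumed. In particular, a locally Lipschitz function on $R^n$ with a unique minimizer has a skew kernel if and only if it is convex. We also prove a quantitative version, a local version, and a version in Asplund spaces under boundedness, well-posedness and weak lower semicontinuity assumptions.

**Keywords** Invex function · Skew kernel · Vector optimization problem · Mordukhovich limiting subdifferential · Asplund space

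## 1 Introduction

Invex functions originate with Hanson [10], who replaced the difference $y-x$ in the gradient inequality by an arbitrary kernel $\eta(y,x)$. The resulting class is very large. A differentiable function is invex exactly when its stationary points are global minimizers [2,8], and the same holds for locally Lipschitz functions on $R^n$ (see [17, Proposition 2]). Martínez-Legaz [14] characterized the finite families of differentiable functions that share a kernel, and Rinne et al. [18] treated the nonsmooth case.

Applications to Minty vector variational-like inequalities require more of the kernel. Extending work of Yang and Yang [21] and of Al-Homidan and Ansari [1], Chen and Huang [5] related these inequalities to vector optimization in Asplund spaces. Some of their theorems use Condition C of Mohan and Neogy [15]. Every one of their statements on a Minty inequality assumes that the kernel is *skew*, that is, $\eta(x,y)+\eta(y,x)=0$. This looks like a normalization, since it ties together only two values of $\eta$ at a time. It is therefore natural to ask which invex problems admit a skew kernel.

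We know of no earlier treatment of this question. Zălinescu [22] examined Condition C and other standard hypotheses of the theory. The closest result we know is due to Nishioka [17, Theorem 7]: on an open convex subset of $R^n$, a locally Lipschitz function has a kernel that is a nonnegative scalar function times $y-x$ exactly when it is pseudoconvex. There the direction of the kernel is prescribed, whereas skewness prescribes neither direction nor length. In another line of work, convexity is deduced from uniqueness of minimizers, or convexity of the sets of minimizers, for a whole family of linear perturbations of a function [7,19,20]. Our hypothesis concerns one sublevel set of the unperturbed problem.

In this paper, we show that skewness alone is close to convexity. Let $f_1,\dots,f_l$ be locally Lipschitz on $R^n$ and invex with respect to (wrt) one skew kernel. If a single set $\{x:f_i(x)\le b_i\text{ for all }i\}$ is nonempty, bounded and convex, then every $f_i$ is convex. If that set is only nonempty and bounded, its size bounds the nonconvexity of every $f_i$ (Theorem 4.1). It follows that a real analytic function on $R^n$ with a nonempty bounded set of minimizers has a skew kernel only if it is convex, although this fails for $C^\infty$ functions. On a general open subset of $R^n$ we obtain convexity near isolated solutions (Theorem 4.2). Theorem 5.1 treats Asplund spaces. There we assume that the kernel and the objectives are bounded on bounded sets and that a well-posedness or Slater condition holds, and we obtain convexity of the weakly lower semicontinuous objectives.

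The main step is Theorem 3.1. It uses the skew kernel as a velocity that carries approximate minimizers from one scalarization of the problem to another without increasing their error. The remaining tools are classical. The vector fields are glued as in nonsmooth critical point theory [4]. The passage from a continuous choice of approximate minimizers to convexity, by a fixed point argument, is an idea from the theory of Chebyshev sets [11,12].

## 2 Preliminary results

Let $X\ne\{0\}$ be an Asplund space with dual $X^*$, let $S\subseteq X$ be nonempty and open, and let $\eta:S\times S\to X$. We do not require $S$ to be an invex set. The closed ball with center $x$ and radius $r$ is denoted by $B(x,r)$, and $\sigma_K(p)=\sup_{x\in K}\langle p,x\rangle$.

For a locally Lipschitz function $g$, we write $\partial g$ for the limiting subdifferential, $\partial_Cg$ for the Clarke subdifferential, and
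$$g^\circ(x;v)=\max\{\langle\xi,v\rangle:\xi\in\partial_Cg(x)\}.$$
The function $g^\circ$ is upper semicontinuous, and it is sublinear in $v$. Along a $C^1$ curve $x(\cdot)$ we have $(g\circ x)'\le g^\circ(x;x')$ almost everywhere [6]. The set $\partial_Cg(x)$ is the weak\* closed convex hull of $\partial g(x)$ [16, Theorem 3.57].

**Definition 2.1** A function $g:S\to R$ is called invex wrt $\eta$ on $S$ if it is locally Lipschitz and
$$\langle\xi,\eta(y,x)\rangle\le g(y)-g(x)\quad\text{for all }x,y\in S,\ \xi\in\partial g(x).$$
We then call $\eta$ a kernel of $g$.

**Definition 2.2** The kernel $\eta$ is called skew if $\eta(y,x)=-\eta(x,y)$ for all $x,y\in S$.

**Remark 2.1** Invexity is equivalent to
$$g^\circ(x;\eta(y,x))\le g(y)-g(x)\quad\text{for all }x,y\in S.\tag{2.1}$$
For skew $\eta$, it says that
$$\langle\xi,\eta(x,y)\rangle\le g(x)-g(y)\le\langle\zeta,\eta(x,y)\rangle\quad\text{for all }\xi\in\partial_Cg(y),\ \zeta\in\partial_Cg(x).\tag{2.2}$$
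This is our only use of the Asplund property. With (2.1) as the definition, all results below hold in every Banach space.

The following condition is no restriction in finite dimensions.

**Condition B:** Either $\dim X<\infty$, or $\eta$ is bounded on bounded subsets of $S\times S$.

**Lemma 2.1** *The functions invex wrt $\eta$ on $S$ form a convex cone containing the constants. If $g$ is in this cone and $\chi$ is convex and nondecreasing on an open interval containing $g(S)$, then $\chi\circ g$ is in the cone.*

*Proof* The first assertion follows from (2.1). By the chain rule [6, Theorem 2.3.9], $\partial_C(\chi\circ g)(x)$ lies in the weak\* closed convex hull of the products $\alpha\xi$ with $\alpha\in\partial\chi(g(x))$ and $\xi\in\partial_Cg(x)$. Since $\alpha\ge0$,
$$\alpha\langle\xi,\eta(y,x)\rangle\le\alpha(g(y)-g(x))\le\chi(g(y))-\chi(g(x)).\qquad\square$$

**Lemma 2.2** ([9], with the sum rule of [6]) *Let $g:X\to R\cup\{+\infty\}$ be lower semicontinuous and bounded below, let $g(x)<+\infty$, and let $\delta>0$. There is $y$ such that $g(y)+\delta\|y-x\|\le g(x)$ and $y$ minimizes $g+\delta\|\cdot-y\|$. If $g$ is Lipschitz near $y$, then $\partial_Cg(y)$ contains an element of norm at most $\delta$.*

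The next two lemmas are standard.

**Lemma 2.3** *Let $Z$ be a metric space and let $W\subseteq X$ be convex. Let $\Psi:Z\times W\to R$ be upper semicontinuous in the first variable and convex in the second. If for each $z$ there is $w\in W$ with $\Psi(z,w)<0$, then there is a locally Lipschitz map $w:Z\to W$ with $\Psi(z,w(z))<0$ for all $z$.*

*Proof* The open sets $\{z:\Psi(z,w)<0\}$, $w\in W$, cover $Z$. Average the corresponding vectors $w$ by a subordinate locally finite, locally Lipschitz partition of unity. □

**Lemma 2.4** *Let $P$ be a closed ball of positive radius about $0$ in a finite-dimensional normed space $Y$. If $G:P\to Y^*$ is continuous and $\langle G(p),p\rangle>0$ on the boundary of $P$, then $G$ has a zero.*

*Proof* Identify $Y^*$ with $Y$ by an inner product. The linear homotopy from $G$ to the identity has no zero on the boundary, so $G$ has Brouwer degree one. □

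For $f=(f_1,\dots,f_l):S\to R^l$, we study the problem
$$\text{(VOP)}\qquad\text{Minimize }f(x)\quad\text{subject to }x\in S.$$
Vectors are ordered componentwise, and $\bar x$ is efficient if $f(x)\le f(\bar x)$ implies $f(x)=f(\bar x)$. For $b\in(R\cup\{+\infty\})^l$, put
$$L_b=\{x\in S:f(x)\le b\},\qquad h_b=\sum_{i:\,b_i<+\infty}\max\{f_i-b_i,0\}.$$
Thus $L_b=\{h_b=0\}$, and the sublevel sets of the individual $f_i$ are among the sets $L_b$. By Lemma 2.1, $h_b$ is invex wrt $\eta$ whenever all the $f_i$ are.

## 3 Linear perturbations of invex functions

Throughout this section, $\eta$ is skew and satisfies Condition B. For a nonnegative function $g$ on a nonempty bounded set $U$ and for $p\in X^*$, write
$$g^*(p)=\sup_{x\in U}\,(\langle p,x\rangle-g(x)),\qquad E_g(p,x)=g(x)-\langle p,x\rangle+g^*(p).$$
So $E_g(p,x)\ge0$ is the error of $x$ as a minimizer of $g-p$ over $U$.

**Theorem 3.1** *Let $U\subseteq S$ be nonempty, bounded and open, and let $g_0,g_1:U\to[0,+\infty)$ be invex wrt $\eta$ on $U$. Assume that the sublevel sets of $g_0$ are closed in $X$, and that $g_0\le C(1+g_1)$ and $g_1\le C(1+g_0)$ for some $C\ge1$. Let $P\subset X^*$ be norm compact, let $\gamma_0:P\to U$ be continuous, and let $\varepsilon>0$. Then there is a continuous map $\gamma_1:P\to U$ such that*
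$$E_{g_1}(p,\gamma_1(p))\le E_{g_0}(p,\gamma_0(p))+\varepsilon\quad\text{for all }p\in P.$$

*Proof* For $s\in[0,1]$ and $p\in P$, put
$$d=g_1-g_0,\qquad g_s=g_0+sd,\qquad V(s,p)=\inf_U(g_s-p)=-g_s^*(p).$$
Each $g_s$ is invex. Since $g_0\le C(1+g_s)$, an upper bound on $g_s$ gives bounds on $g_0$, $g_1$ and $|d|$ that do not depend on $s$. It also follows that the sublevel sets of $g_s$ are closed in $X$, so $g_s$ is lower semicontinuous when extended by $+\infty$ outside $U$.

The function $V$ is bounded, because $U$ and $P$ are. Hence there is a constant $L$, independent of $s$ and $p$, such that $|d(y)|\le L$ whenever $g_s(y)-\langle p,y\rangle\le V(s,p)+1$. Testing $V(s',p)$ with a minimizing sequence for $V(s,p)$ shows that $V$ is $L$-Lipschitz in $s$. It is also Lipschitz in $p$, since $U$ is bounded.

Fix $\tau\in(0,1/2)$. For $(s,p,x)\in Z=[2\tau,1]\times P\times U$ and $w\in X$, define
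$$D(s,p)=\frac{V(s-\tau,p)-V(s-2\tau,p)}{\tau},$$
$$\Psi(s,p,x;w)=(1-s)g_0^\circ(x;w)+sg_1^\circ(x;w)-\langle p,w\rangle+d(x)-D(s,p)-\tau .$$
This function is upper semicontinuous on $Z$ and convex in $w$.

First, we find for each $(s,p,x)$ a vector $w$ with $\Psi<0$. For $\delta>0$, Lemma 2.2 gives $y\in U$ and $\xi\in\partial_Cg_{s-\tau}(y)$ such that
$$g_{s-\tau}(y)-\langle p,y\rangle\le V(s-\tau,p)+\delta,\qquad\|\xi-p\|\le\delta.\tag{3.1}$$
If $\dim X<\infty$, the infimum is attained and we take $\delta=0$. Let $v=\eta(y,x)$. By (2.1),
$$(1-s)g_0^\circ(x;v)+sg_1^\circ(x;v)\le g_s(y)-g_s(x).\tag{3.2}$$
By skewness, in the form (2.2) with $x$ and $y$ interchanged,
$$\langle p,v\rangle\ge\langle\xi,v\rangle-\delta\|v\|\ge g_{s-\tau}(y)-g_{s-\tau}(x)-\delta\|v\|.\tag{3.3}$$
Subtracting (3.3) from (3.2) and dividing by $\tau$, we get
$$\Psi(s,p,x;v/\tau)\le d(y)-D(s,p)-\tau+\delta\|v\|/\tau .$$
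Moreover, (3.1) gives
$$V(s-2\tau,p)\le g_{s-\tau}(y)-\tau d(y)-\langle p,y\rangle\le V(s-\tau,p)+\delta-\tau d(y),$$
that is, $d(y)\le D(s,p)+\delta/\tau$. Therefore
$$\Psi(s,p,x;v/\tau)\le\delta(1+\|v\|)/\tau-\tau .$$
By Condition B, the right side is negative for a suitable $\delta$.

Now apply Lemma 2.3, with $W=X$ if $\dim X<\infty$ and $W=B(0,\tau^{-1}\sup_{U\times U}\|\eta\|)$ otherwise. It gives a locally Lipschitz field $w:Z\to W$ along which $\Psi<0$. For $p\in P$, consider
$$x'(s)=w(s,p,x(s)),\qquad x(2\tau)=\gamma_0(p).$$
Along the maximal solution we have, almost everywhere,
$$\frac{d}{ds}\big[g_s(x(s))-\langle p,x(s)\rangle\big]\le D(s,p)+\tau.\tag{3.4}$$
Hence $x(s)$ stays in a sublevel set of $g_0$, which is closed in $X$ and contained in $U$. In finite dimensions this set is compact, and otherwise $w$ is bounded. In both cases the solution extends to $[2\tau,1]$. By continuous dependence on data, $\gamma_1(p)=x(1)$ is continuous in $p$.

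Finally,
$$\int_{2\tau}^1D(s,p)\,ds=\frac1\tau\int_{1-2\tau}^{1-\tau}V(s,p)\,ds-\frac1\tau\int_0^\tau V(s,p)\,ds\le V(1,p)-V(0,p)+3L\tau .$$
Integrating (3.4), we obtain
$$E_{g_1}(p,\gamma_1(p))\le E_{g_0}(p,\gamma_0(p))+\big(2d(\gamma_0(p))+3L+1\big)\tau .$$
Since $d\circ\gamma_0$ is bounded on $P$, it suffices to take $\tau$ small. □

Next we turn this continuation property into a convexity inequality.

**Theorem 3.2** *Let $g$ and $h\ge0$ be invex wrt $\eta$ on $S$, and let $T>0$. Assume that $U=\{h<T\}$ is bounded, that $g$ is bounded on $U$, and that $\{h\le t\}$ is closed in $X$ for every $t<T$. Let $K\subseteq\{h=0\}$ be nonempty and convex, and let $r\ge0$ satisfy*
$$\lim_{t\downarrow0}\sigma_{\{h\le t\}}(p)\le\sigma_K(p)+r\|p\|\quad\text{for all }p\in X^*.\tag{3.5}$$
*Let $\rho>r$, and let $\bar x=\sum_j\theta_jx_j$ be a finite convex combination such that each ball $B_j=B(x_j,\rho)$ lies in $U$ and $\sup_{B_j}h<T$. Then, for every $\varepsilon>0$, the point $\bar x$ belongs to the weak closure of*
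$$\Big\{x\in U:g(x)\le\sum_j\theta_j\sup_{B_j}g+\varepsilon\Big\}.\tag{3.6}$$

*Proof* We may assume that $g\ge0$ on $U$. The function $H=h/(T-h)$ is invex on $U$ by Lemma 2.1, and its sublevel sets are closed in $X$. Choose $\kappa>0$ with $\kappa H\le\varepsilon/2$ on all the $B_j$, and put
$$g_1=g+\kappa H,\qquad A=\sum_j\theta_j\sup_{B_j}g_1\le\sum_j\theta_j\sup_{B_j}g+\varepsilon/2 .$$
Averaging the inequalities $g_1^*(p)\ge\langle p,x_j\rangle+\rho\|p\|-\sup_{B_j}g_1$ gives
$$g_1^*(p)\ge\langle p,\bar x\rangle+\rho\|p\|-A.\tag{3.7}$$

Let $Y\ne\{0\}$ be a finite-dimensional subspace of $X^*$. Let $P$ be the closed ball about $0$ in $Y$ of a radius $R_0$ with $(\rho-r)R_0>A+\varepsilon/2$. Since $K$ is bounded and convex, Lemma 2.3 gives a continuous map $\gamma_0:P\to K$ with
$$\langle p,\gamma_0(p)\rangle>\sigma_K(p)-\varepsilon/6.$$

The functions $\sigma_{\{h\le t\}}$, $0<t<T$, are continuous and decrease as $t\downarrow0$. By (3.5) and compactness of $P$, there is $t_0\in(0,T)$ such that
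$$\sigma_{\{h\le t_0\}}(p)<\sigma_K(p)+r\|p\|+\varepsilon/6\quad\text{for all }p\in P.$$
For large $\Lambda>0$, we also have $\langle p,x\rangle-\Lambda H(x)\le\sigma_K(p)$ whenever $p\in P$, $x\in U$ and $h(x)>t_0$. With $g_0=\Lambda H$, it follows that
$$E_{g_0}(p,\gamma_0(p))\le r\|p\|+\varepsilon/3.$$

As $g$ is bounded on $U$, Theorem 3.1 applies to $g_0$ and $g_1$. It gives a continuous map $\gamma_1:P\to U$ with $E_{g_1}(p,\gamma_1(p))\le r\|p\|+\varepsilon/2$. By (3.7),
$$g_1(\gamma_1(p))+(\rho-r)\|p\|\le\langle p,\gamma_1(p)-\bar x\rangle+A+\varepsilon/2.\tag{3.8}$$
Since $g_1\ge0$, this shows that $\langle p,\gamma_1(p)-\bar x\rangle>0$ when $\|p\|=R_0$. By Lemma 2.4, there is $p\in P$ such that every functional in $Y$ vanishes at $\gamma_1(p)-\bar x$. For this $p$, (3.8) gives
$$g(\gamma_1(p))\le g_1(\gamma_1(p))\le A+\varepsilon/2,$$
so $\gamma_1(p)$ lies in the set (3.6). As $Y$ is arbitrary, every weak neighborhood of $\bar x$ meets this set. □

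When $S=X$, the boundedness required in Theorem 3.2 follows from information on a single sphere.

**Lemma 3.1** *Let $S=X$, let $h\ge0$ be invex wrt $\eta$, and let $h(a)=0$. Suppose that $h\ge m>0$ on the sphere $\|x-a\|=R_0$. Put $c=m/(16R_0)$.*

(i) *There is a continuous flow $\Phi_t$ on $X$ that fixes the zeros of $h$ and satisfies $h(\Phi_t(x))\le\max\{h(x)-ct,\,3m/4\}$ for $t\ge0$.*

(ii) *The set $\{h<m\}$ lies in $B(a,R_0)$, and all sublevel sets of $h$ are bounded.*

*Proof* We claim that $\|\zeta\|\ge2c$ whenever $h(x)\ge m/2$ and $\zeta\in\partial_Ch(x)$. Suppose not, and let $p=2\zeta$, so that $R_0\|p\|<m/4$. The function $h-\langle p,\cdot-a\rangle$ vanishes at $a$ and is positive on the sphere. Apply Lemma 2.2 to its restriction to $B(a,R_0)$, starting from $a$. We get an interior point $y$ and $\xi\in\partial_Ch(y)$ with
$$h(y)\le\langle p,y-a\rangle<m/4,\qquad\|\xi-p\|\le\delta.$$
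In finite dimensions we may take $\delta=0$. Put $\Delta=h(x)-h(y)>m/4$ and $v=\eta(x,y)$. By (2.2),
$$2\Delta\le\langle p,v\rangle\le\Delta+\delta\|v\|.$$
Under Condition B this is impossible for a suitable $\delta$, which proves the claim.

By weak\* separation of $\partial_Ch(x)$ from the ball of radius $3c/2$, every $x$ with $h(x)\ge m/2$ admits a unit vector $w$ with $h^\circ(x;w)<-c$. Lemma 2.3 gives a locally Lipschitz field $w:\{h\ge m/2\}\to B(0,1)$ satisfying this inequality. Take a Lipschitz function $\omega:R\to[0,1]$ that vanishes on $(-\infty,3m/5]$ and equals $1$ on $[3m/4,+\infty)$. The field $\omega(h(x))w(x)$, extended by zero, is bounded and locally Lipschitz on $X$. Its flow $\Phi_t$ has speed at most one, does not increase $h$, and satisfies (i).

Suppose that $h(x)<m$. For large $t$, the connected set $\Phi_t([a,x])$ lies in $\{h<m\}$ and contains $a$. Together with the trajectory of $x$, it joins $x$ to $a$ without meeting the sphere. Hence $x\in B(a,R_0)$. For arbitrary $x$, taking $t=h(x)/c$ in (i) now gives $\|x-a\|\le R_0+h(x)/c$. □

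## 4 Vector optimization problems in Euclidean spaces

In this section $X=R^n$, so Condition B holds automatically.

**Theorem 4.1** *Let $S=R^n$, and let $f_1,\dots,f_l$ be invex wrt a skew kernel $\eta$. Suppose that $L_b$ is nonempty and bounded for some $b$.*

(i) *If $L_b$ is convex, then $f_1,\dots,f_l$ are convex.*

(ii) *More generally, let $K\subseteq L_b$ be convex and let $L_b\subseteq K+B(0,r)$. Then, for each $i$ and every finite convex combination,*
$$f_i\Big(\sum_j\theta_jx_j\Big)\le\sum_j\theta_j\max_{B(x_j,r)}f_i.\tag{4.1}$$

*Proof* Let $h=h_b$ and $a\in L_b$. The function $h$ has a positive minimum on a large sphere about $a$. By Lemma 3.1, the sets $\{h\le t\}$ are compact. They decrease to $L_b$ as $t\downarrow0$, so
$$\lim_{t\downarrow0}\sigma_{\{h\le t\}}(p)=\sigma_{L_b}(p)\le\sigma_K(p)+r\|p\|.$$
Given the points $x_j$ and $\rho>r$, choose $T$ larger than the maximum of $h$ on the balls $B(x_j,\rho)$. Theorem 3.2 with $g=f_i$ and the continuity of $f_i$ give (4.1) with $\rho$ in place of $r$. Letting $\rho\downarrow r$ proves (ii). For (i), take $K=L_b$ and $r=0$. □

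**Remark 4.1** In (ii), one may always take for $K$ a single point and $r=\operatorname{diam}L_b$. If $f_i$ has Lipschitz constant $M$, then (4.1) shows that $f_i$ exceeds its convex envelope by at most $Mr$ on all of $R^n$.

The next result gives three situations in which no convexity hypothesis is needed.

**Corollary 4.1** *Let $S=R^n$, and let $f_1,\dots,f_l$ be invex wrt a skew kernel. Then all the $f_i$ are convex in each of the following cases:*

(a) *some combination $g=\sum_i\lambda_if_i$ with $\lambda_i\ge0$ has a strict local minimizer $\bar x$;*

(b) *(VOP) has an efficient solution $\bar x$ that is isolated in $\{x:f(x)=f(\bar x)\}$;*

(c) *some combination $g=\sum_i\lambda_if_i$ with $\lambda_i\ge0$ is real analytic and has a nonempty bounded set of minimizers.*

*Proof* In case (a), $0\in\partial_Cg(\bar x)$, so $\bar x$ is a global minimizer by invexity. In cases (a) and (c), add $g$ to the list of objectives and put $h=g-\min g$. In case (b), put $h=h_{f(\bar x)}$. In every case $Z=\{h=0\}$ is a set of the form $L_b$. By Theorem 4.1, it suffices to prove that $Z$ is a single point.

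In cases (a) and (b), $h$ is positive on all small spheres about $\bar x$. Lemma 3.1(ii) then gives $Z=\{\bar x\}$.

In case (c), $Z$ is a nonempty compact real analytic set. It is triangulable [13], so there is a retraction $\pi:N\to Z$ from a neighborhood $N$ of $Z$. Fix $a\in Z$ and a large sphere about $a$. Lemma 3.1 applies for all sufficiently small $m>0$. Since the sublevel sets of $h$ are compact, we may choose $m$ with $\{h<m\}\subseteq N$. For large $t$, the map
$$(x,\theta)\mapsto\pi\big(\Phi_t((1-\theta)x+\theta a)\big),\qquad x\in Z,\ \theta\in[0,1],$$
is well defined and contracts $Z$ to $a$. By the theorem of Borel and Haefliger [3], a nonempty compact real analytic set of dimension $k$ has nonzero $k$-th homology group with coefficients modulo 2. Hence $Z$ has dimension zero. Being connected, it is a point. □

On a proper open subset of $R^n$, a local conclusion remains.

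**Theorem 4.2** *Let $S\subseteq R^n$ be open, and let $f_1,\dots,f_l$ be invex on $S$ wrt a skew kernel. If $\bar x\in S$ satisfies (a) or (b) of Corollary 4.1, then all the $f_i$ are convex on a ball about $\bar x$.*

*Proof* Define $h$ as in the preceding proof. Choose $R_0>0$ such that $B(\bar x,R_0)\subseteq S$ and $\bar x$ is the only zero of $h$ in this ball. Let $T>0$ be less than the minimum of $h$ on its boundary, and replace $S$ by its interior. The sets $\{h\le t\}$, $0\le t<T$, are now compact, and (3.5) holds with $K=\{\bar x\}$ and $r=0$. Apply Theorem 3.2 with $g=f_i$ to points $x_j$ of a closed ball about $\bar x$ contained in $\{h<T\}$, and let $\varepsilon$ and $\rho$ tend to zero. □

**Remark 4.2** (i) Convex functions have the skew kernel $\eta(x,y)=x-y$. Hence a locally Lipschitz function on $R^n$ with a unique minimizer has a skew kernel if and only if it is convex. For instance, Rosenbrock's function and $\sum_i\log(1+|x_i|)$, for which kernels are computed in [17], have no skew kernel.

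(ii) Theorems 3.1 and 4.1–4.3 of [5] assume invexity wrt a skew kernel. Suppose that $X=R^n$ and that (VOP) has an efficient solution as in Corollary 4.1(b). Then the objectives covered by those theorems are convex near that solution, and convex everywhere if $S=R^n$. Conditions A and C and the lower regularity assumed in [5] play no part in this conclusion.

(iii) Boundedness of $L_b$ cannot be omitted from Theorem 4.1. On $R^3$, the functions $f_1=x_1$ and $f_2=x_3+\sin x_2$ share the skew kernel $(x_1-y_1,\,0,\,f_2(x)-f_2(y))$. All sublevel sets of $f_1$ are convex, but $f_2$ is not convex.

Two further examples come from one construction. Let $u$ be locally Lipschitz on an open set $S\subseteq R^2$, with $\|\xi\|_\infty\le1$ for all its Clarke subgradients, and let $c\in R$. Suppose that whenever $u(x)>c$ there is a vector $e(x)$ with
$$\|e(x)\|_1=1,\qquad\langle\zeta,e(x)\rangle=1\quad\text{for all }\zeta\in\partial_Cu(x).$$
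Put
$$\eta(x,y)=-\eta(y,x)=(u(x)-u(y))\,e(x)\quad\text{if }u(x)>\max\{u(y),c\},$$
and $\eta=0$ on the remaining pairs.

Let $\beta:R\to R$ be convex, nondecreasing and constant on $(-\infty,c]$. Then $\beta\circ u$ is invex wrt this skew kernel. Indeed, for the displayed pairs, (2.2) follows from the chain rule and the inequalities
$$\alpha\,(u(x)-u(y))\le\beta(u(x))-\beta(u(y))\le\alpha'(u(x)-u(y)),$$
where $\alpha\in\partial\beta(u(y))$ and $\alpha'\in\partial\beta(u(x))$. On the remaining pairs, $\beta\circ u$ takes equal values.

**Example 4.1** Let $A$ be a $C^\infty$ function on $R$ that is not convex on $[-1,1]$, with $|A'|\le1$ and $A(s)=|s|$ for $|s|\ge1$. Take $S=R^2$, $u(x)=A(x_1)+A(x_2)$ and $c=\max_{[-1,1]^2}u$. If $u(x)>c$, then $|x_k|>1$ for some $k$, and we let $e(x)$ be $\operatorname{sgn}x_k$ times the $k$-th unit vector. Choose $\beta$ convex, of class $C^\infty$, zero on $(-\infty,c]$ and positive elsewhere.

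Then $\beta\circ u$ is $C^\infty$, has compact sublevel sets and has a skew kernel. It is not convex, because for large $t$ the part of $\{u\le t\}$ in $[-1,1]\times[1,+\infty)$ is given by $x_2\le t-A(x_1)$. Thus convexity of $L_b$ is needed in Theorem 4.1(i), and analyticity cannot be weakened to $C^\infty$ smoothness in Corollary 4.1(c).

**Example 4.2** Let $S=\{x\in R^2:|x_1-x_2|<1\}$ and $u(x)=A(x_1)+|x_2|$, where $A(s)=|s|$ for $s\le2$ and $A(s)=2$ for $s\ge2$. Take $c=0$ and $\beta(t)=\max\{t,0\}$. For $x\ne0$, let $e(x)=(0,\operatorname{sgn}x_2)$ if $x_2\ne0$, and $e(x)=(\operatorname{sgn}x_1,0)$ otherwise.

Then $u=\beta\circ u$ has a skew kernel and the unique minimizer $0$. However, $u(s,s)=\min\{2s,s+2\}$ for $s\ge0$, so $u$ is not convex. Hence the conclusion of Theorem 4.2 cannot be made global, even for convex $S$.

## 5 Vector optimization problems in Asplund spaces

We now allow $X$ to be infinite-dimensional. Compactness is replaced by boundedness of the kernel and a well-posedness assumption.

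**Theorem 5.1** *Let $S=X$, and let $\eta$ be skew and bounded on bounded sets. Let $f_1,\dots,f_l$ be invex wrt $\eta$ and bounded on bounded sets. Suppose that $L_b$ is nonempty, bounded and convex for some $b$, and that one of the following holds:*

(a) *$\operatorname{dist}(x_k,L_b)\to0$ whenever $h_b(x_k)\to0$;*

(b) *there is $a\in X$ with $f_i(a)<b_i$ for all $i$;*

(c) *$X$ is reflexive, $h_b$ is weakly lower semicontinuous, and $\{h_b\le m\}$ is bounded for some $m>0$.*

*Then the weak closure of the epigraph of each $f_i$ is convex. In particular, $f_i$ is convex if and only if it is weakly lower semicontinuous.*

*Proof* Write $h=h_b$. First, we show that (b) implies (a). Let $\mu>0$ be the least of the numbers $b_i-f_i(a)$. If $x\notin L_b$, then one term of $h$ coincides near $x$ with some $f_i-b_i>0$. By (2.1), its Clarke derivative in the direction $\eta(a,x)$ is at most $-\mu$. The other terms are invex, nonnegative and zero at $a$, so their derivatives in this direction are nonpositive. Thus
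$$h^\circ(x;\eta(a,x))\le-\mu\quad\text{for all }x\notin L_b.$$

Choose $R_0$ with $L_b\subseteq B(a,R_0-2)$. Since $\eta$ is bounded on bounded sets, there is $c>0$ such that all Clarke subgradients of $h$ on $B(a,R_0+1)\setminus L_b$ have norm greater than $c$. Let $x\in B(a,R_0)$ and $h(x)\le c$. Lemma 2.2 with $\delta=c$ gives a point $y$ with $\|y-x\|\le h(x)/c\le1$ at which $h$ has a Clarke subgradient of norm at most $c$. Hence $y\in L_b$, and
$$\operatorname{dist}(x,L_b)\le h(x)/c\le1.\tag{5.1}$$
It follows that $h>c$ on the sphere $\|x-a\|=R_0$. By Lemma 3.1, $\{h<c\}\subseteq B(a,R_0)$, and (5.1) yields (a).

Under (a) or (c), the set $\{h\le m\}$ is bounded for some $m>0$. By Lemma 3.1, all sublevel sets of $h$ are bounded. Moreover, (3.5) holds with $K=L_b$ and $r=0$. This is immediate under (a). Under (c), it holds because the weakly compact sets $\{h\le t\}$ decrease to $L_b$.

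Apply Theorem 3.2 with $g=f_i$ and $T$ large, and let $\rho$ and $\varepsilon$ tend to zero. This shows that every convex combination of points of the epigraph of $f_i$ lies in the weak closure of that epigraph. The weak closure therefore equals the closed convex hull. The last assertion follows because continuous convex functions are weakly lower semicontinuous. □

In contrast with Theorem 4.1, the assumption on the size of the kernel cannot be removed.

**Example 5.1** On the Asplund space $c_0$, let $q=(2^{-k})_{k\ge1}\in\ell^1$ and
$$g(x)=\|x\|+\psi(\langle q,x\rangle),\qquad\psi(s)=\frac{s^2}{1+s^2}.$$
This function is Lipschitz and weakly lower semicontinuous. Since $g(x)\ge\|x\|$ and $g(0)=0$, condition (a) holds for the single objective $g$ with $b=0$. At the point $(2s,0,0,\dots)$ with $s\ge0$, its value is $2s+\psi(s)$, so $g$ is not convex.

We construct a skew kernel for $g$. We have
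$$\partial_Cg(x)=\partial\|\cdot\|(x)+\psi'(\langle q,x\rangle)q.$$
For $x\ne0$, the elements of $\partial\|\cdot\|(x)$ have norm one and are supported on the finite set $I(x)=\{k:|x_k|=\|x\|\}$. Put $\eta(x,y)=0$ when $g(x)=g(y)$. If $\Delta=g(x)-g(y)>0$, then $x\neq0$, and we define $v=\eta(x,y)=-\eta(y,x)$ as follows.

If $y=0$, take $v=\Delta x/\|x\|$. Then (2.2) holds because $\partial_Cg(0)$ is the dual unit ball and $s\psi'(s)\ge0$ for all $s$.

If $y\ne0$, start from $\Delta x/\|x\|$ and change one coordinate outside $I(x)\cup I(y)$ so that $\langle q,v\rangle=0$. Then $\langle\zeta,v\rangle=\Delta$ for $\zeta\in\partial_Cg(x)$, and $\langle\xi,v\rangle\le\Delta$ for $\xi\in\partial_Cg(y)$. Hence (2.2) holds again.

**Remark 5.1** We do not know whether the hypotheses of Theorem 5.1 already imply that the $f_i$ are weakly lower semicontinuous.
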